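\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\conv}{conv}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rm}{\mathbb{R}^m}

\title{Piecewise smooth functions and simple zeros:\\ an elementary proof of conservativity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quotation}
\noindent\textbf{Abstract.}
We give a short proof of Traor\'e's theorem that the gradients of the pieces of a continuous piecewise-$C^p$ function form a conservative field, and that the convex hull of this field and the Clarke subdifferential are conservative too. Where the derivatives exist, the chain rule along a curve can fail only at a simple zero of the difference between the function and one of its pieces, and simple zeros are countable. This observation replaces Stampacchia's lemma, the Murat--Trombetti chain rule, and the pairwise comparison of the pieces. Local Lipschitz continuity and the passage to the Clarke subdifferential, which the original proof takes from the literature, are each proved in a few lines.
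\end{quotation}

\section{Introduction}

\paragraph{Background and objectives.}
When automatic differentiation is run on a program with branches, it returns the gradient of the branch that was executed. At a point where branches meet, this vector may lie outside the Clarke subdifferential. The conservative fields of Bolte and Pauwels \cite{BP} are designed to accommodate such outputs: they are only asked to give the correct derivative along each curve at almost every time.

Traor\'e \cite[Theorem~3.2]{T} proved that this framework covers every continuous function $f$ assembled from finitely many $C^1$ pieces $f^j$ on Borel sets $P^j$. His field $D_f(x)$ consists of the gradients $\nabla f^j(x)$ for which $x\in\cl P^j$. His proof of the chain rule along a curve $v$ has two stages, both based on Stampacchia's lemma on the level sets of Sobolev functions \cite[Lemma~A.4]{KS}. The first, adapted from Murat and Trombetti \cite{MT} (see also Despr\'es \cite{D}), treats the one index $j$ with $v(t)\in P^j$. The second reaches the remaining indices through the sets $\{f^i\circ v=f^j\circ v\}$. Local Lipschitz continuity of $f$ is quoted from \cite[Corollary~4.1.1]{S}, and the conclusions on $\conv D_f$ and on the Clarke subdifferential $\partial^c f$ come from the general theory in \cite{BP}. Another route combines the semismoothness of $\conv D_f$ \cite[Proposition~3.5]{T} with the measure-theoretic result that semismooth generalized gradients are conservative \cite[Proposition~6.2]{BLP}.

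Our objective is a shorter proof of the whole theorem that uses none of these results.

\paragraph{Results and related work.}
Theorem~\ref{theo:main} is Traor\'e's theorem, with the same hypotheses and conclusions. We derive it from three observations.
\begin{enumerate}
\item[(i)] The image of a segment under $f$ is an interval covered by its images under the pieces. This gives local Lipschitz continuity.
\item[(ii)] The function $(f-f^j)\circ v$ has at most countably many simple zeros. This gives the chain rule for all elements of $D_f$ at once.
\item[(iii)] Near $x$, the product of the functions $f-f^j$ with $x\in\cl P^j$ vanishes. This gives the statement on $\partial^c f$.
\end{enumerate}
Besides elementary calculus, we use only the theorems of Rademacher and Carath\'eodory, and the first is already needed to define the objects involved.

Several of the ideas are borrowed. Subtracting $f^j\circ v$ from $f\circ v$ is the device of \cite{MT}, followed in \cite[Theorem~2.13]{T}; using it on $\cl P^j$ instead of $P^j$ is what makes a second stage unnecessary. The countability of simple zeros is folklore, and is the elementary one-variable form of Stampacchia's lemma. Isolated times are discarded in a similar way in the stratified setting; see \cite{DIL} and \cite[Theorem~5.8]{DDKL}. The conclusions of (i) and (iii) are classical \cite[Corollary~4.1.1 and Proposition~4.3.1]{S}. Our argument for (iii) is a variant of the one given by Lewis and Pirani \cite[Lemma~4.3 and Proposition~4.4]{LP}. We do not know a reference for the covering argument in (i).

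\section{Preliminaries}

Throughout, $m$ and $J$ are positive integers, $p\in\{1,2,\ldots\}\cup\{\infty\}$, and ``almost every'' refers to Lebesgue measure. Finite sets count as countable.

\subsection{Piecewise smooth functions and their active gradients}

\begin{definition}[{\cite[Definition~2.1]{T}}]\label{def:piecewise}
A continuous function $f\colon\Rm\to\R$ is \emph{piecewise-$C^p$} if $\Rm$ can be partitioned into Borel sets $P^1,\ldots,P^J$ so that $f$ agrees on each $P^j$ with a $C^p$ function $f^j\colon\Rm\to\R$. These sets and functions form a \emph{representation} of $f$.
\end{definition}

Given a representation, set
\begin{equation}\label{eq:field}
I(x):=\{j: x\in\cl P^j\},
\qquad
D_f(x):=\{\nabla f^j(x): j\in I(x)\}.
\end{equation}
The \emph{piecewise gradient}, which equals $\nabla f^j$ on $P^j$, is a selection of $D_f$. The continuous function $f-f^j$ vanishes on $P^j$, hence on $\cl P^j$, so
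\begin{equation}\label{eq:active}
(f-f^j)(x)=0\qquad\forall j\in I(x).
\end{equation}

\subsection{Conservative fields}

For a set-valued map $D\colon\Rm\rightrightarrows\Rm$, we write $\gph D:=\{(x,u):u\in D(x)\}$, and $\conv D$ for the map sending $x$ to the convex hull of $D(x)$. We call $D$ \emph{locally bounded} if each point has a neighborhood $U$ such that $\bigcup_{x\in U}D(x)$ is bounded.

\begin{definition}[Conservative fields \cite{BP}, in the form used in \cite{T}]\label{def:conservative}
Let $f\colon\Rm\to\R$ be locally Lipschitz. A locally bounded map $D\colon\Rm\rightrightarrows\Rm$ with closed graph and nonempty values is a \emph{conservative field} for $f$ if every Lipschitz curve $v\colon[0,1]\to\Rm$ satisfies, at almost every $t$,
\begin{equation}\label{eq:chain}
\frac{d}{dt}f(v(t))=\langle\dot v(t),u\rangle\qquad\forall u\in D(v(t)).
\end{equation}
When such a map exists, $f$ is \emph{path differentiable}.
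\end{definition}

\begin{definition}[Clarke subdifferential \cite{C}]\label{def:clarke}
For a locally Lipschitz function $f\colon\Rm\to\R$, let $\partial^B f$ be the map whose graph is the closure of
\[
\{(x,\nabla f(x)): f\text{ is differentiable at }x\}.
\]
The \emph{Clarke subdifferential} of $f$ is $\partial^c f:=\conv\partial^B f$.
\end{definition}

\subsection{Technical results}

Rademacher's theorem says that a locally Lipschitz function on an interval or on $\Rm$ is differentiable almost everywhere. Carath\'eodory's theorem says that each point in the convex hull of a set $A\subset\Rm$ is a convex combination of $m+1$ points of $A$.

We call $t\in(0,1)$ a \emph{simple zero} of $w\colon[0,1]\to\R$ if $w(t)=0$ and $\dot w(t)$ exists and is nonzero.

\begin{lemma}[Folklore]\label{lem:zeros}
The simple zeros of any function $w\colon[0,1]\to\R$ form a countable set.
\end{lemma}

\begin{proof}
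At a simple zero $t$, we have $w(s)/(s-t)\to\dot w(t)\neq0$ as $s\to t$. Hence $t$ is the only zero of $w$ in some interval with rational endpoints. There are countably many such intervals.
\end{proof}

\section{The active gradients form a conservative field}

We first check the regularity that Definition~\ref{def:conservative} requires of $f$ and $D_f$.

\begin{lemma}\label{lem:basic}
Let $f\colon\Rm\to\R$ be continuous and piecewise-$C^p$, and let $D_f$ be given by \eqref{eq:field} for some representation of $f$. Then $f$ is Lipschitz on every ball, and $D_f$ is locally bounded, with closed graph and nonempty values.
\end{lemma}

\begin{proof}
Let $B$ be a closed ball and $L:=\max_j\max_B\|\nabla f^j\|$. Let $S$ be the segment joining two points $x,y\in B$. By the intermediate value theorem, the interval with endpoints $f(x)$ and $f(y)$ lies in $f(S)\subset f^1(S)\cup\dots\cup f^J(S)$. Each $f^j(S)$ is an interval of length at most $L\|x-y\|$, so
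\[
|f(x)-f(y)|\leq JL\|x-y\|.
\]
The map $D_f$ is bounded by $L$ on $B$, and its values are nonempty because the sets $P^j$ cover $\Rm$. Its graph is the union of the $J$ closed sets $\{(x,\nabla f^j(x)):x\in\cl P^j\}$.
\end{proof}

\begin{theorem}[Main result; Traor\'e {\cite[Theorem~3.2]{T}}]\label{theo:main}
Let $f\colon\Rm\to\R$ be continuous and piecewise-$C^p$, and let $D_f$ be given by \eqref{eq:field} for some representation of $f$. Then $D_f$, $\conv D_f$ and $\partial^c f$ are all conservative fields for $f$. In particular, $f$ is path differentiable.
\end{theorem}

\begin{proof}
We take the three maps in turn.

\smallskip
\noindent\emph{First step: $D_f$.}
Let $v\colon[0,1]\to\Rm$ be Lipschitz, and set $w_j:=(f-f^j)\circ v$. By Lemma~\ref{lem:basic}, $f\circ v$ is Lipschitz. By Rademacher's theorem and Lemma~\ref{lem:zeros}, almost every $t\in(0,1)$ is a point of differentiability of $v$ and $f\circ v$ and is a simple zero of none of $w_1,\ldots,w_J$. Fix such a $t$, and let $j\in I(v(t))$. The function $w_j$ is differentiable at $t$ and vanishes there by \eqref{eq:active}. As this zero is not simple,
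\[
0=\dot w_j(t)=\frac{d}{dt}f(v(t))-\langle\dot v(t),\nabla f^j(v(t))\rangle.
\]
This is \eqref{eq:chain} for $D_f$, which is therefore conservative by Lemma~\ref{lem:basic}.

\smallskip
\noindent\emph{Second step: convex hulls.}
Let $D$ be any conservative field for $f$. Nonemptiness, local boundedness and \eqref{eq:chain} pass to convex combinations. To see that $\conv D$ has closed graph, let $(x_\ell,u_\ell)\to(x,u)$ with $u_\ell\in\conv D(x_\ell)$, and write $u_\ell$ as a convex combination of $m+1$ points of $D(x_\ell)$. The weights and the points are bounded, so they converge along a subsequence. The limits of the points lie in $D(x)$, whence $u\in\conv D(x)$. Thus $\conv D$ is conservative. This applies to $D=D_f$.

\smallskip
\noindent\emph{Third step: $\partial^c f$.}
Suppose that $f$ is differentiable at $x$, and let $h\in\Rm$. The finitely many sets $P^j$ with $j\notin I(x)$ are at positive distance from $x$. So, for small $s>0$, the point $x+sh$ lies in some $P^j$ with $j\in I(x)$, and \eqref{eq:active} gives
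\[
0=\prod_{j\in I(x)}\frac{(f-f^j)(x+sh)}{s}
\;\xrightarrow[s\to0^+]{}\;
\prod_{j\in I(x)}\langle\nabla f(x)-\nabla f^j(x),h\rangle.
\]
The last product is thus the zero polynomial in $h$. One of its factors must be the zero polynomial, which means that $\nabla f(x)\in D_f(x)$.

Since $\gph D_f$ is closed, it follows that $\gph\partial^B f\subset\gph D_f$. Hence $\partial^B f$ is locally bounded and satisfies \eqref{eq:chain}. Its graph is closed by definition, and its values are nonempty because $\nabla f$ is locally bounded and defined on a dense set. So $\partial^B f$ is conservative, and so is $\partial^c f=\conv\partial^B f$ by the second step.
\end{proof}

We close with two by-products, neither of which is needed above.

\begin{remark}
The proof never uses that the sets $P^j$ are Borel or disjoint, only that they cover $\Rm$. We may therefore take $P^j=\{f=f^j\}$. This shows that the possibly larger field $x\mapsto\{\nabla f^j(x):f^j(x)=f(x)\}$ is also conservative.
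\end{remark}

\begin{remark}
For any curve $v\colon[0,1]\to\Rm$, the identity \eqref{eq:chain} holds for $D_f$ at all but countably many points of differentiability of $v$. Indeed, let $t\in(0,1)$ be such a point, and suppose that it is a simple zero of none of the functions $(f^i-f^j)\circ v$; by Lemma~\ref{lem:zeros}, this excludes a countable set. The functions $f^j\circ v$ with $j\in I(v(t))$ all take the value $f(v(t))$ at $t$, so they have the same derivative there. For $s$ near $t$, the difference quotient of $f\circ v$ between $t$ and $s$ equals that of one of these finitely many functions. It therefore converges to their common derivative.
\end{remark}

\begin{thebibliography}{99}

\bibitem{BLP}
J.~Bolte, T.~Le, and E.~Pauwels.
Subgradient sampling for nonsmooth nonconvex minimization.
\emph{SIAM Journal on Optimization}, 33(4):2542--2569, 2023.

\bibitem{BP}
J.~Bolte and E.~Pauwels.
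Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning.
\emph{Mathematical Programming}, 188:19--51, 2021.

\bibitem{C}
F.~H. Clarke.
\emph{Optimization and Nonsmooth Analysis}.
Wiley, 1983.

\bibitem{DDKL}
D.~Davis, D.~Drusvyatskiy, S.~Kakade, and J.~D. Lee.
Stochastic subgradient method converges on tame functions.
\emph{Foundations of Computational Mathematics}, 20:119--154, 2020.

\bibitem{D}
B.~Despr\'es.
A functional framework for nonsmooth autodiff with maxpooling functions.
Preprint hal-04846612, 2024.

\bibitem{DIL}
D.~Drusvyatskiy, A.~D. Ioffe, and A.~S. Lewis.
Curves of descent.
\emph{SIAM Journal on Control and Optimization}, 53(1):114--138, 2015.

\bibitem{KS}
D.~Kinderlehrer and G.~Stampacchia.
\emph{An Introduction to Variational Inequalities and Their Applications}.
SIAM, 2000.

\bibitem{LP}
A.~S. Lewis and F.~M. Pirani.
Strong growth and Goldstein subgradients in piecewise smooth optimization.
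Preprint arXiv:2608.20642, 2026.

\bibitem{MT}
F.~Murat and C.~Trombetti.
A chain rule formula for the composition of a vector-valued function by a piecewise smooth function.
\emph{Bollettino dell'Unione Matematica Italiana}, 6-B(3):581--595, 2003.

\bibitem{S}
S.~Scholtes.
\emph{Introduction to Piecewise Differentiable Equations}.
Springer, 2012.

\bibitem{T}
C.~Traor\'e.
Piecewise smooth functions and conservative fields: calculus for nonsmooth nonconvex optimization beyond stratification.
Preprint arXiv:2607.13973, 2026.

\end{thebibliography}
\end{document}
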